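\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\done}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Edge importance and effective resistance: a short proof of stochastic shielding on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic shielding simplifies a random process on a graph by discarding the noise on edges whose endpoints give the same measurement. Schmidt and Thomas estimated the expected error caused by silencing one edge of a large random graph, under a series of assumptions on the Laplacian eigenvectors. We give a short, elementary proof of their theorem that needs no information about the distribution of the eigenvectors. Symmetry and Jensen's inequality reduce the problem to an upper bound on one effective resistance, and Foster's identity supplies that bound. We assume symmetric, i.i.d.\ nonnegative rates with a fixed law of finite variance, and that the expected errors are finite for at least one graph size, a condition without which the theorem cannot hold. For $n$ nodes and unit noise amplitude the remainder is $O(n^{-2})$, uniformly over measurement vectors in $[0,1]^n$. This also proves, for these ensembles, the formula that Schmidt and Thomas proposed for graded measurements.
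\end{abstract}

\section{Introduction}

An ion channel moves at random among many conformations, but a recording of its current reveals only whether it is open. Each transition between conformations is a source of noise, and a simulation must pay for every source that it retains. One would therefore like to know which sources matter to the recorded signal.

In \cite{SG}, Schmandt and Gal\'an proposed keeping only the noise of transitions that change the measured quantity, a method they named \emph{stochastic shielding}. In \cite{ST}, Schmidt and Thomas quantified its accuracy for an Ornstein--Uhlenbeck process on a graph. They defined the \emph{importance} $R_k$ of reaction $k$ as the stationary mean squared error in the measurement when the noise of that reaction is removed. Later work treats chains with separated time scales \cite{SGT} and the variability of spike timing \cite{PT}.

The main theorem of \cite{ST} concerns a symmetric irreducible random graph on $n$ nodes with i.i.d.\ rates of mean $\mu$. For a binary measurement vector $M$, and a reaction with stoichiometry vector $\zeta_k$ and noise amplitude $\sigma_k$, it states that
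\begin{equation}\label{eq:ST}
E[R_k\mid M]=\frac{\sigma_k^2\,|M^\T\zeta_k|}{nC}+O(n^{-q})\quad\text{for some }q>1,\qquad C=2\mu .
\end{equation}
The argument in \cite{ST}, which is the only earlier one we know, expands $R_k$ as a double sum over Laplacian eigenpairs. It treats the eigenvalues with a limit law of Ding and Jiang \cite{DJ}. It treats the eigenvectors with assumptions A1--A5 on their near independence and mixed moments, which are supported by heuristics and simulations. The moment calculation, in Appendix C.3 of \cite{ST}, also keeps the number of ones in $M$ bounded.

Here we prove Equation \ref{eq:ST} with $q=2$ for every $M$. We keep assumption A0 of \cite{ST} (i.i.d.\ rates of finite variance). From A1--A5 we keep only the finiteness of one expectation, which Equation \ref{eq:ST} itself implies. The proof has two steps. First, subtracting the predicted leading term from the averaged error covariance leaves a positive semidefinite matrix, so the remainder is controlled by a trace (Lemma \ref{lem:trace}). Second, this trace is determined by the mean effective resistance between the ends of the edge, which we bound using Foster's identity (Lemma \ref{lem:res}). No spectral gap estimate, concentration inequality or random matrix theory is needed.

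The electrical tools are classical \cite{Foster,LP}, as is the device of dividing Foster's sum equally among equivalent edges. The connection between stationary variance and resistance is familiar from noisy consensus networks; see, for example, \cite{YSL}. That the resistance in a well connected random graph is close to $2/(\text{mean degree})$ is known in several forms, from work of Grimmett and Kesten \cite{GK}, von Luxburg, Radl and Hein \cite{LRH}, Boumal and Cheng \cite{BC}, and Sylvester \cite{Syl}. Our contribution is the reduction of edge importance to resistance, together with a short derivation of the one-sided bound that the reduction requires.

We state the theorem in \S\ref{sec:model}, prove it in \S\ref{sec:ensemble}, and discuss its scope in \S\ref{sec:discussion}. Appendix \ref{app} proves every lemma, including the classical facts.

\section{Model}\label{sec:model}

\subsection{Ornstein--Uhlenbeck Process and Edge Importance}

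Let $a_{ij}=a_{ji}\ge0$ be the transition rates on the nodes $1,\dots,n$, with an edge present when $a_{ij}>0$. Writing $e_i$ for the coordinate vectors, the Laplacian is
\[
L=-\sum_{i<j}a_{ij}(e_i-e_j)(e_i-e_j)^\T .
\]
A reaction $k$ from $i$ to $j$ has stoichiometry vector $\zeta_k=e_j-e_i$ and a constant noise amplitude $\sigma_k>0$. The full process solves
\[
dX=LX\,dt+\sum_k\sigma_k\zeta_k\,dW_k ,
\]
with independent Brownian motions $W_k$. Let $\tilde X$ solve the same equation, from the same initial state, with the $k$th noise term deleted. For a measurement vector $M\in\R^n$, the edge importance is
\[
R_k=\lim_{t\to\infty}\operatorname{Var}\bigl[M^\T(\tilde X(t)-X(t))\bigr].
\]

Label the nodes so that reaction $k$ leads from 1 to 2. With $^+$ denoting the pseudoinverse, put
\[
\zeta=\zeta_k=e_2-e_1,\qquad y(t)=e^{tL}\zeta,\qquad
\rho_{ij}=(e_i-e_j)^\T(-L)^+(e_i-e_j),\qquad \rho=\rho_{12}.
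\]
For nodes in the same component, $\rho_{ij}$ is their effective resistance. For $S\subseteq\{3,\dots,n\}$, the conductance from 1 to 2 through $S$ is
\begin{equation}\label{eq:cS}
c_S=\min_{u_2-u_1=1}\ \sum a_{ij}(u_i-u_j)^2,
\end{equation}
where the sum runs over the pairs in $S\cup\{1,2\}$ other than $\{1,2\}$. Clearly $c_S$ is nondecreasing in $S$. We abbreviate $c=c_{\{3,\dots,n\}}$.

\begin{lemma}\label{lem:basic}
Statements A and B hold whenever nodes 1 and 2 lie in the same component, and C holds for every graph.
\begin{enumerate}
\item[A.] $R_k=\sigma_k^2\int_0^\infty(M^\T y(t))^2\,dt$, and $\int_0^\infty\|y(t)\|^2\,dt=\rho/2$.
\item[B.] \emph{(Dirichlet's principle)} $1/\rho=a_{12}+c$.
\item[C.] \emph{(Foster's identity)} $\sum_{i<j}a_{ij}\rho_{ij}=\operatorname{rank}L\le n-1$.
\end{enumerate}
\end{lemma}

See Appendix \ref{app:basic} for the proof. Now let the rates be random. We write $P$ and $E$ for their unconditioned law, and $E_n$ for expectation in the $n$-node graph given that it is connected and contains the edge $\{1,2\}$. The vector $M$ is fixed; if it is drawn independently of the graph, we condition on it.

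\begin{theorem}\label{thm:main}
Suppose that the rates are i.i.d.\ with mean $\mu>0$ and finite variance, and that $E_{n_0}[\rho]<\infty$ for some $n_0\ge2$ (assumptions B0 and B1 of \S\ref{ssec:assumptions}). Then, uniformly in $M\in[0,1]^n$,
\begin{equation}\label{eq:main}
E_n[R_k]=\sigma_k^2\left(\frac{(M^\T\zeta_k)^2}{2\mu n}+O(n^{-2})\right),\quad\text{as }n\to\infty .
\end{equation}
The same formula holds if we condition on connectedness alone, evaluating $R_k$ by Lemma \ref{lem:basic}A whether or not the edge is present.
\end{theorem}

For binary $M$ we have $(M^\T\zeta_k)^2=|M^\T\zeta_k|$, so this is Equation \ref{eq:ST} with $q=2$.\footnote{One may instead assign importance zero to an absent edge. This multiplies Equation \ref{eq:main} by the probability that the edge is present in the connected graph. That probability differs from $p=P(a_{12}>0)$ by an exponentially small amount, so the only effect is that $C=2\mu/p$.} An edge that changes a binary measurement has mean importance of order $1/n$, and any other edge has mean importance $O(n^{-2})$.

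\subsection{3-State Example}

For the chain on nodes $1,2,3$ with unit rates and $\sigma_k=1$,
\[
y(t)=\tfrac12e^{-t}(-1,0,1)^\T+\tfrac12e^{-3t}(-1,2,-1)^\T .
\]
Measuring node 1, 2 or 3 gives $R_k=7/24$, $4/24$ or $1/24$, respectively. The last is the value $0.0417$ reported in \cite{ST}. The three values add up to $\rho/2=1/2$. Thus the resistance fixes the total error over all nodes. We will see that in a large random graph the two ends of the edge account for nearly all of this total.

\section{Analysis for a Random Graph Ensemble}\label{sec:ensemble}

\subsection{Assumptions on the Ensemble}\label{ssec:assumptions}

\begin{enumerate}
\item[B0.] The rates $a_{ij}\ge0$, $i<j$, are i.i.d. Their law does not depend on $n$, and has mean $\mu>0$ and finite variance.

\emph{Remark 0:} This follows from A0 of \cite{ST}. Constants in $O(\cdot)$ depend only on this law. We put $p=P(a_{12}>0)$ and $b=E[a_{12}^2]/\mu$.

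\item[B1.] There is one size $n_0\ge2$ for which $E_{n_0}[\rho]<\infty$.

\emph{Remark 1a:} B1 adds nothing to the hypotheses of \cite{ST}. Assumption A1a is applied there to $-1/(\lambda_i+\lambda_j)$, where $0>\lambda_2\ge\dots\ge\lambda_n$ are the nonzero eigenvalues of $L$, and so requires this quantity to have finite mean. The case $i=j=2$ gives B1, since $\rho\le2/|\lambda_2|$.

\emph{Remark 1b:} B1 is also necessary. By Lemma \ref{lem:basic}A, the values of $R_k$ for $M=e_1,\dots,e_n$ sum to $\sigma_k^2\rho/2$. Hence, if B1 fails, then for every $n$ some binary $M$ has infinite expected importance.

\emph{Remark 1c:} B1 holds with $n_0=2$ whenever $E[1/a_{12}\mid a_{12}>0]<\infty$. In particular it holds for the \ER\ ensemble.
\end{enumerate}

The proof rests on two lemmas, proved in Appendices \ref{app:trace} and \ref{app:res}. The first uses symmetry but not independence.

\begin{lemma}\label{lem:trace}
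Let $n\ge4$, and let $E_*$ denote expectation under a law on graphs that is invariant under all relabelings preserving the set $\{1,2\}$. Suppose that 1 and 2 lie in the same component almost surely, that $E_*[\rho]<\infty$, and that $E_*[h]\le\nu<\infty$, where
\[
h=-\tfrac12\zeta^\T L\zeta=2a_{12}+\tfrac12\sum_{j\ge3}(a_{1j}+a_{2j}).
\]
Then for every $M\in[0,1]^n$,
\[
0\ \le\ \frac{E_*[R_k]}{\sigma_k^2}-\frac{(M^\T\zeta)^2}{2\nu}\ \le\ E_*[\rho]-\frac2\nu .
\]
\end{lemma}

\begin{lemma}\label{lem:res}
Under B0 and B1, $\displaystyle E[\rho\mid a_{12}>0]\le\frac{2}{\mu n}+O(n^{-2})$ as $n\to\infty$.
\end{lemma}

\subsection{Proof of Main Theorem}\label{ssec:proof}

A disconnected graph has two nodes with no common neighbor. Its probability is therefore at most $n^2(1-p^2)^{n-2}$, so $\varepsilon_n=P(\text{disconnected}\mid a_{12}>0)$ is exponentially small. For any random variable $Z\ge0$ we have $E_n[Z]\le E[Z\mid a_{12}>0]/(1-\varepsilon_n)$. Taking $Z=h$, and then $Z=\rho$ with Lemma \ref{lem:res}, gives
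\[
E_n[h]\le\nu:=\frac{(n-2)\mu+2\mu/p}{1-\varepsilon_n}=\mu n+O(1),
\qquad
E_n[\rho]\le\frac2{\mu n}+O(n^{-2}).
\]
Since $1/\nu=1/(\mu n)+O(n^{-2})$, Lemma \ref{lem:trace} with $E_*=E_n$ yields Equation \ref{eq:main}. The small change needed when the edge may be absent is given in Appendix \ref{app:absent}. \done

\subsection{The \ER\ Ensemble}

For unit rates present independently with probability $p$, the argument is shorter still and gives explicit constants. Take $n\ge4$, $0<p\le1$ and $\sigma_k=1$, and condition only on $a_{12}=1$. The $\binom n2$ terms of Foster's sum have equal means, so $E[\rho\mid a_{12}=1]\le2/(np)$. The conditional mean of $h$ is $\nu=np+2(1-p)$, and $0\le 1/(np)-1/\nu\le2(1-p)/(np)^2$. Lemma \ref{lem:trace} now gives
\[
\left|E[R_k\mid a_{12}=1]-\frac{(M^\T\zeta_k)^2}{2np}\right|\le\frac{4(1-p)}{(np)^2}
\qquad\text{for all }M\in[0,1]^n .
\]
Here $p$ may depend on $n$. In the example $n=50$, $p=1/2$ simulated in \cite{ST}, the two classes of edges have mean importance within $0.0032$ of $0.02$ and of $0$, respectively.

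\section{Discussion}\label{sec:discussion}

{\bf Graded measurements}\\
In \S5 of \cite{ST}, Schmidt and Thomas proposed, on numerical evidence, that $(M^\T\zeta_k)^2$ should replace $|M^\T\zeta_k|$ when $M$ takes values in $[0,1]$. Theorem \ref{thm:main} proves this under B0 and B1. It also improves the exponent $q\approx5/3$ that their simulations of eigenvector moments suggested for the \ER\ ensemble.

\medskip\noindent
{\bf Scope of the argument}\\
Like the theorem of \cite{ST}, our result concerns expected values and symmetric rates. It does not assert that $R_k$ concentrates, and it does not cover fixed nonsymmetric schemes such as the Hodgkin--Huxley channels. Independence is needed only to estimate the means of $h$ and $\rho$. Lemma \ref{lem:trace} therefore remains available for exchangeable ensembles with dependent edges.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

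Put $H=-L$. This matrix is positive semidefinite, and its kernel consists of the vectors that are constant on components. In parts A and B, therefore, $\zeta\perp\ker H$.

\emph{A.} The difference $U=\tilde X-X$ solves $dU=LU\,dt-\sigma_k\zeta\,dW_k$ with $U(0)=0$, so the first formula is the It\^o isometry. (Expanding $e^{tL}$ in eigenvectors turns it into the double sum of \cite{ST}.) The second formula is $\int_0^\infty\zeta^\T e^{-2tH}\zeta\,dt=\frac12\zeta^\T H^+\zeta$.

\emph{B.} By Cauchy--Schwarz, $(\zeta^\T u)^2\le\rho\,u^\T Hu$, with equality at $u=H^+\zeta$. Thus $1/\rho$ is the minimum of $u^\T Hu=\sum_{i<j}a_{ij}(u_i-u_j)^2$ subject to $u_2-u_1=1$. The pair $\{1,2\}$ contributes exactly $a_{12}$.

\emph{C.} The sum is $\tr(H^+H)=\operatorname{rank}H$. \done

\subsection{Proof of Lemma \ref{lem:trace}}\label{app:trace}

Define
\[
G=E_*\int_0^\infty y(t)y(t)^\T\,dt,\qquad K=G-\frac{\zeta\zeta^\T}{2\nu}.
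\]
By Lemma \ref{lem:basic}A, $E_*[R_k]=\sigma_k^2M^\T GM$ and $\tr G=E_*[\rho]/2$. The assertion is therefore that
\[
0\le M^\T KM\le2\tr K .
\]
A relabeling that preserves $\{1,2\}$ sends $\zeta$ to $\pm\zeta$, so its permutation matrix commutes with $G$ and $K$. Both matrices annihilate constant vectors, because the entries of $y(t)$ sum to zero.

\emph{Lower bound.} The transposition of 1 and 2 commutes with $G$, and its $(-1)$-eigenspace is spanned by $\zeta$. Hence $\zeta$ is an eigenvector of $G$. Jensen's inequality for the spectral measure of the unit vector $\zeta/\sqrt2$ gives $\zeta^\T y(t)\ge2e^{-th}$. The eigenvalue is thus
\[
\tfrac12\zeta^\T G\zeta\ \ge\ E_*\int_0^\infty2e^{-2th}\,dt\ =\ E_*[1/h]\ \ge\ 1/\nu .
\]
Passing from $G$ to $K$ lowers this eigenvalue by $1/\nu$ and changes nothing on $\zeta^\perp$. Since $G$ is positive semidefinite, so is $K$.

\emph{Upper bound.} Subtract from every entry of $M$ the average of its last $n-2$ entries; this does not change $M^\T KM$. The resulting vector has entries in $[-1,1]$. Write it as $u+w$, with $u$ supported on $\{1,2\}$ and $w$ on $\{3,\dots,n\}$. The entries of $w$ sum to zero, so symmetry among the nodes $3,\dots,n$ gives $Kw=(K_{33}-K_{34})w$. Positive semidefiniteness gives $|K_{34}|\le K_{33}$ and $u^\T Ku\le\|u\|^2(K_{11}+K_{22})$. Therefore
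\[
M^\T KM=u^\T Ku+(K_{33}-K_{34})\|w\|^2\le2(K_{11}+K_{22})+2(n-2)K_{33}=2\tr K .\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:res}}\label{app:res}

Write $a=a_{12}$. For $S\subseteq\{3,\dots,n\}$ put $x_S=1/(b+c_S)$, and put $x=1/(b+c)$.

\emph{Step 1: Foster's identity bounds $E[x_S]$.} Let $s=|S|+2$, and apply Lemma \ref{lem:basic}B and C to the graph induced on $S\cup\{1,2\}$. The terms of Foster's sum have equal means, so
\[
E\left[\frac{a}{a+c_S}\right]\le\frac{s-1}{\binom s2}=\frac2s ,
\]
where the fraction is read as zero if $a=0$. For any constant $z\ge0$, Cauchy--Schwarz gives
\[
\mu^2\le E\left[\frac a{a+z}\right]E[a(a+z)]=E\left[\frac a{a+z}\right]\mu(b+z).
\]
As $c_S$ is independent of $a$, we may take $z=c_S$ conditionally on $c_S$ and average. This yields
\begin{equation}\label{eq:x}
E[x_S]\le\frac{2}{\mu(|S|+2)} .
\end{equation}

\emph{Step 2: a fixed set gives an integrable bound on $\rho$.} We claim that there is a set $S_0$, not depending on $n$, for which $\rho_0=1/(a+c_{S_0})$ has finite mean given $a>0$. If $p=1$, this is B1 with $S_0=\{3,\dots,n_0\}$. If $p<1$, then with positive probability the $n_0$-node graph is exactly the path $1,2,\dots,n_0$, on which $\rho=1/a$. So B1 forces
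\begin{equation}\label{eq:eta}
\eta:=E[1/a\mid a>0]<\infty ,
\end{equation}
and we take $S_0=\emptyset$. In both cases $\rho\le\rho_0$ when $a>0$.

\emph{Step 3: comparison of $\rho$ with $x$.} By Lemma \ref{lem:basic}B we have $\rho c\le1$, which rearranges to $\rho\le x+bx\rho$. Substituting this inequality into itself gives
\begin{equation}\label{eq:iterate}
\rho\le x+bx^2(1+b\rho).
\end{equation}
Split $\{3,\dots,n\}\setminus S_0$ into sets $S_1,S_2$ of size $n/2+O(1)$. Since $x\le x_{S_1}$ and $x\le x_{S_2}$,
\[
\rho\le x+b\,x_{S_1}x_{S_2}(1+b\rho_0)\qquad\text{when }a>0 .
\]
The variables $x_{S_1}$, $x_{S_2}$ and $\rho_0$ depend on disjoint sets of rates, and none of $x$, $x_{S_1}$, $x_{S_2}$ involves $a$. Take expectations given $a>0$. By Equation \ref{eq:x} and Step 2, the first term contributes at most $2/(\mu n)$ and the second contributes $O(n^{-2})$. \done

\subsection{Conditioning on Connectedness Alone}\label{app:absent}

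It remains to prove the last sentence of Theorem \ref{thm:main}. Let $\mathcal C$ be the event that the graph is connected. If $p=1$ the two conditionings coincide, so suppose $p<1$; then Equation \ref{eq:eta} holds. Since $E[h]=\mu n$ and $1-P(\mathcal C)$ is exponentially small, the argument of \S\ref{ssec:proof} applies with $\nu=\mu n/P(\mathcal C)$ once we show that
\begin{equation}\label{eq:absent}
E[\rho\,1_{\mathcal C}]\le\frac2{\mu n}+O(n^{-2}).
\end{equation}

For any path from 1 to 2, Cauchy--Schwarz in Dirichlet's principle bounds $\rho$ by the sum of $1/a_{ij}$ along the path. Split $\{3,\dots,n\}$ into sets $S_0,S_1,S_2$ of size $n/3+O(1)$. If 1 and 2 have a common neighbor in $S_0$, let $j$ be the first one, and put $Z=1/a_{1j}+1/a_{2j}$ and $Z'=0$. Otherwise put $Z=0$, and let $Z'$ be the sum of the reciprocal rates of all edges present. Then $\rho\le Z+Z'$ on $\mathcal C$. Conditioning on the set of edges present shows that
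\[
E[Z]\le2\eta,\qquad E[Z']\le n^2\eta\,(1-p^2)^{|S_0|}.
\]
Because $bx\le1$, Equation \ref{eq:iterate} gives
\[
\rho\,1_{\mathcal C}\le x+b\,x_{S_1}x_{S_2}(1+bZ)+Z' .
\]
The variables $x_{S_1}$, $x_{S_2}$ and $Z$ are independent, so Equation \ref{eq:absent} follows from Equation \ref{eq:x}. \done

\end{document}
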